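\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{hyp}[theo]{Hypothesis}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pP}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\kk}{\mathsf k}
\newcommand{\cc}{\mathsf c}
\newcommand{\nn}{\mathsf n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}

\title[Rank-one estimation with a rough likelihood]{Rank-one matrix estimation with a rough likelihood:\\ fractional universality classes and large deviations}
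\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study rank-one matrix estimation when the assumed log-likelihood has jumps or cusps. The Sherrington--Kirkpatrick model is then replaced by a family of spin glasses in which every pair of spins carries a fractional Brownian motion. For each of them we prove universality, a Parisi formula and an almost sure large deviation principle. When the signal is strong enough for consistent estimation, we find the exact asymptotic error of the maximizer of the rough likelihood. It is strictly smaller than the error of the oracle that maximizes the same likelihood in one coordinate while knowing all the others.
\end{abstract}
\maketitle

\section{Introduction}

A rank-one matrix observed through entrywise noise is the common core of sparse PCA, community detection and synchronization. In the additive version of the problem one sees $Y_{ij}=\epsilon_Nx^0_ix^0_j+Z_{ij}$, chooses a prior and a log-likelihood $g$, and then samples from the posterior or maximizes the likelihood. When both choices are correct and the noise is regular, the problem is well understood \cite{KXZ,LM}. Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} allowed both to be wrong. They proved that, for $\epsilon_N=N^{-1/2}$, the noise and $g$ matter only through three numbers, and that the overlaps obey the large deviation principle of a modified Sherrington--Kirkpatrick (SK) model. Their argument starts from a third order Taylor expansion of $g$.

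Many robust criteria have no such expansion. The number of residuals that fall in a window has jumps, and the loss $|y|^p$ with $p<1$ has a cusp. We ask which spin glass describes these problems. The answer is the Gaussian field
\begin{equation}\label{eq:field}
\cX^+(x)=\frac1{\sqrt N}\sum_{i<j}B_{ij}(x_ix_j),
\end{equation}
where the $B_{ij}$ are independent fractional Brownian motions whose Hurst index $H$ is set by the singularity of $g$. The SK model is the endpoint $H=1$. Our results are as follows.

\begin{itemize}
\item Proposition~\ref{prop:univ} reduces the estimation problem to \eqref{eq:field}. The critical size of the signal changes with the singularity: for a criterion with jumps it is $N^{-1/3}$ instead of $N^{-1/2}$.
\item Theorems~\ref{thm:ldp} and~\ref{thm:zero} give a Parisi formula and a large deviation principle for the joint empirical law of the estimator and the signal, for every $H\in(0,1]$ and at every temperature. The order parameter consists of one increasing path for each character of the multiplicative group $\R\setminus\{0\}$.
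\item Theorem~\ref{thm:oracle} treats all stronger signals, up to entries of order one. A spin glass survives in this consistent regime, and its ground state energy gives the exact error of the maximizer. For every $H<1$ this error is strictly smaller than that of the coordinatewise oracle. In particular, Chernoff's distribution gives the wrong variance for a criterion with jumps, although the number of observations per parameter tends to infinity.
\end{itemize}

The work \cite{GKKZ} has been extended in two directions that concern us. Grant, Jagannath and Ko \cite{GJK} treat maximizers and scores that are not centered, still for $g$ three times differentiable. Chen and Issa \cite{CI} solve Gaussian vector spin models with a general Mattis interaction, building on Chen and Mourrat \cite{CM}. Their theorem is an input to our proof. The critical signal size also changes when the Fisher information vanishes \cite{MKKZ}, but there the limit is again an ordinary spiked matrix. To our knowledge, the classes with $H<1$ have not been identified before.

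For a single parameter, rough criteria are classical. Jumps lead to Brownian motion with a parabolic drift \cite{Che,KP,SO}, and cusps lead to fractional Brownian motion \cite{IH}. High-dimensional fields with isotropic increments were studied in \cite{FS,Kli} using rotation invariance, which \eqref{eq:field} lacks. It is also known that estimating a nuisance parameter can improve an inefficient estimator \cite{HE}, and that averaging can reduce the variance of a cube-root estimator \cite{BY}. Theorem~\ref{thm:oracle} is related to both effects in spirit.

The main obstacle is that the covariance of \eqref{eq:field} depends on infinitely many overlaps and is not convex in them, so the vector spin formula of \cite{PVS} does not apply. We observe that scale invariance makes it convex on \emph{symmetric} overlaps, which is all that \cite{CM,CI} require. The same observation produces a second field $\cX^-$ with a different law and the same free energy. This second field can be compared with the oracle for every $H<1$.

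\section{Setting and main theorems}

Let $\pP_0$ and $\pP_X$ be probability measures on $J=[-C,C]$. The $x^0_i$ are i.i.d.\ with law $\pP_0$, the $Z_{ij}$ are independent copies of a real random variable $Z$, independent of $x^0$, and
\[
Y_{ij}=\epsilon_Nx^0_ix^0_j+Z_{ij},\qquad 1\le i<j\le N,\qquad 0<\epsilon_N\le1 .
\]
The statistician uses the prior $\pP_X$ and an upper semicontinuous log-likelihood $g:\R\to\R$. Put
\[
\Gamma(t)=g(Z-t)-g(Z),\qquad |t|\le 2C^2,
\]
and define $\Gamma_{ij}$ in the same way from $Z_{ij}$. The letters $K$ and $c$ denote positive constants that do not depend on $N$.

\subsection{Main results}

We replace differentiability of $g$ by two assumptions on $\Gamma$.

\begin{hyp}[Scaling]\label{hyp:scal}
There are $H\in(0,1]$, $\kappa\ge2H$ and $\sigma,\tau>0$ such that, as $t\downarrow0$, locally uniformly in $u,v\in\R$,
\[
t^{-2H}\Var\big(\Gamma(tu)-\Gamma(tv)\big)\to\sigma^2|u-v|^{2H},\qquad t^{-\kappa}\,\E\Gamma(tu)\to-\tau|u|^\kappa .
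\]
\end{hyp}

\begin{hyp}[Increments]\label{hyp:inc}
There are $\alpha\ge0$ and $\alpha'>0$, with $\alpha>0$ if $\kappa=2H$, such that for $s,t\in[-2C^2,2C^2]$ and $\eta>0$,
\[
\Var\big(\Gamma(s)-\Gamma(t)\big)\le K|s-t|^{2H},\quad |\Gamma(t)|\le K|t|^\alpha,\quad \E\sup_{s:|s-t|\le\eta}|\Gamma(s)-\Gamma(t)|\le K\eta^{\alpha'} .
\]
\end{hyp}

Both are assumed throughout. Write $\Delta_{ij}=x_ix_j-x_i^0x_j^0$. The normalized log-likelihood and the signal-to-noise ratio are
\[
\cH_N(x)=\frac{\sum_{i<j}\big(g(Y_{ij}-\epsilon_Nx_ix_j)-g(Z_{ij})\big)}{\sigma\sqrt N\epsilon_N^H},\qquad b_N=\frac\tau\sigma\sqrt N\epsilon_N^{\kappa-H}.
\]
Let $\mathbb G_N$ be the probability measure proportional to $e^{\beta_N\cH_N}d\pP_X^{\otimes N}$. The mismatched posterior is the case $\beta_N=\sigma\sqrt N\epsilon_N^H$. We study the empirical measure $L_N=\frac1N\sum_i\delta_{(x_i,x_i^0)}$, which lies in the compact space $\cM$ of probability measures on $J^2$. For $\Phi\in C(\cM)$ set
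\[
F_N(\Phi)=\frac1N\log\int e^{\beta_N\cH_N(x)+N\Phi(L_N)}\,d\pP_X^{\otimes N}(x).
\]

Let $B$ be two-sided fractional Brownian motion, with covariance
\[
\kk(u,v)=\tfrac12\big(|u|^{2H}+|v|^{2H}-|u-v|^{2H}\big).
\]
Given $\beta,b>0$, define $F_N^+(\Phi)$ like $F_N(\Phi)$, with $\beta_N\cH_N$ replaced by $\beta\cH_N^+$, where
\begin{equation}\label{eq:gauss}
\cH^+_N(x)=\cX^+(x)-\cX^+(x^0)-\frac bN\sum_{i<j}|\Delta_{ij}|^\kappa .
\end{equation}

\begin{prop}[Universality]\label{prop:univ}
If $b_N\to b$ and $\beta_N\to\beta$ with $b,\beta\in(0,\infty)$, then $F_N(\Phi)-\E F_N^+(\Phi)\to0$ almost surely for each $\Phi\in C(\cM)$.
\end{prop}

To describe the limit we use Lamperti's transformation \cite{Lam}. Since $\kk(tu,tv)=|t|^{2H}\kk(u,v)$ for all $t\ne0$, the ratio $\kk(u,v)/|uv|^H$ is a continuous positive definite function of $u/v\in\R\setminus\{0\}$. By Bochner's theorem there is a probability measure $m_H$ on $\Omega=\R\times\{0,1\}$ such that
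\begin{equation}\label{eq:bochner}
\kk(u,v)=\int\chi_\omega(u)\overline{\chi_\omega(v)}\,dm_H(\omega),\qquad \chi_\omega(u)=|u|^{H+\mathrm i\omega_1}\operatorname{sgn}(u)^{\omega_2},\quad \chi_\omega(0)=0 .
\end{equation}
To a nonnegative $Q\in L^2(m_H)$, with norm $\|Q\|$, we associate the covariance kernel
\[
\kk_Q(x,y)=\int Q(\omega)\Re\big[\chi_\omega(x)\overline{\chi_\omega(y)}\big]\,dm_H(\omega).
\]

Take $h\in C(J^2)$, numbers $0=\zeta_0<\zeta_1<\dots<\zeta_l<\zeta_{l+1}=1$, and continuous kernels $\cc_0,\dots,\cc_l$ whose increments $\cc_k-\cc_{k-1}$ are covariances, with $\cc_{-1}=0$. Let $z_0,\dots,z_l$ be independent centered measurable Gaussian processes with these covariances, independent of $x^0\sim\pP_0$. Define
\[
X_l=\log\int e^{\beta\sum_kz_k(x)-\frac{\beta^2}2\cc_l(x,x)+h(x,x^0)}d\pP_X(x),\qquad X_{k-1}=\frac1{\zeta_k}\log\E_{z_k}e^{\zeta_kX_k},
\]
and call the result $X_0(\zeta,\cc,h)$. Put
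\begin{equation}\label{eq:parisi}
\cP(h)=\inf_{l,\zeta,Q}\Big\{\E X_0\big(\zeta,(\kk_{Q_k})_k,h\big)+\frac{\beta^2}4\sum_{k=0}^l(\zeta_{k+1}-\zeta_k)\|Q_k\|^2\Big\},
\end{equation}
where $0\le Q_0\le\dots\le Q_l$ in $L^2(m_H)$. Finally, let $\cP^*(\mu)=\sup_h\{\int h\,d\mu-\cP(h)\}$ and
\[
\varphi_{\beta,b}(\mu)=-\cP^*(\mu)+\frac{\beta^2}4\Big(\int|x|^{2H}d\mu\Big)^2-\frac{\beta b}2\iint|xy-x^0y^0|^\kappa d\mu(x,x^0)\,d\mu(y,y^0).
\]
For $H=1$ the measure $m_H$ is a Dirac mass at $(0,1)$. The $Q_k$ are then numbers and the $z_k$ are linear, as in the usual Parisi formula.

\begin{theo}[Free energy and large deviations]\label{thm:ldp}
Suppose that $b_N\to b$ and $\beta_N\to\beta$ with $b,\beta\in(0,\infty)$. Almost surely,
\[
\lim_{N\to\infty}F_N(\Phi)=\sup_{\cM}\,(\varphi_{\beta,b}+\Phi)\qquad\text{for all }\Phi\in C(\cM),
\]
and the law of $L_N$ under $\mathbb G_N$ satisfies a large deviation principle with speed $N$ and good rate function $\sup\varphi_{\beta,b}-\varphi_{\beta,b}$.
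\end{theo}

The overlaps of \cite{GKKZ} are continuous functions of $L_N$, so their large deviations follow by contraction. If $\kappa>2H$ and $b_N\to b$, the posterior itself has $\beta_N\to\infty$. It is covered by the next theorem.

\begin{theo}[Zero temperature]\label{thm:zero}
Suppose that $b_N\to b\in(0,\infty)$. For $\Phi\in C(\cM)$ the limit
\[
\Lambda_b(\Phi)=\lim_{\beta\to\infty}\sup_{\cM}\,(\beta^{-1}\varphi_{\beta,b}+\Phi)
\]
exists and is the almost sure limit of the maximum of $\cH_N/N+\Phi(L_N)$ over $(\supp\pP_X)^N$. If $\beta_N\to\infty$, the law of $L_N$ under $\mathbb G_N$ almost surely satisfies a large deviation principle with speed $N\beta_N$ and good rate function $\mu\mapsto\sup_\Phi\{\Phi(\mu)-\Lambda_b(\Phi)\}+\Lambda_b(0)$.
\end{theo}

We turn to stronger signals. Let $\hat x$ be any maximizer of $\cH_N$ over $J^N$. Let the oracle $\tilde x_1$ be any maximizer over $J$ of $y\mapsto\cH_N(y,x_2^0,\dots,x_N^0)$. Write $\rho_p=\int|x|^pd\pP_0$ and
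\[
U=\operatorname*{arg\,max}_{u\in\R}\big\{\sqrt{\rho_{2H}}\,B(u)-\rho_2u^2\big\}.
\]

\begin{theo}[The maximizer beats the oracle]\label{thm:oracle}
Assume that $H<1$, $\kappa=2$, and $\E\Gamma(t)\le-ct^2$ for $|t|\le2C^2$. Assume that $\pP_0\ne\delta_0$ and $\supp\pP_0\subset(-C,C)$. Let $b_N\to\infty$ and $r_N=b_N^{-1/(2-H)}$.
\begin{enumerate}
\item The oracle error $(\tilde x_1-x_1^0)/r_N$ converges in law to $U$.
\item With $\pP_X$ uniform on $J$, the limit $\cE=\lim_{b\to\infty}b^{H/(2-H)}\Lambda_b(0)$ exists, and
\[
\min_\pm\frac{\|\hat x\pm x^0\|^2}{Nr_N^2}\longrightarrow V:=\frac{H\,\cE}{(2-H)\rho_2}\qquad\text{in probability.}
\]
\item With $\theta=1/2$ if $H\ge1/2$ and $\theta=1/4$ otherwise,
\[
\theta^{1/(2-H)}\,\E U^2\le V<\E U^2 .
\]
\end{enumerate}
\end{theo}

\begin{rem}
One may interpret the strict inequality as a smoothing of the criterion for $x_1$ by the adjustment of the other coordinates. We do not evaluate $V$ numerically, and we do not identify the limit law of a coordinate of $\hat x$.
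\end{rem}

\subsection{Examples}

In the first three examples $Z$ is standard Gaussian with density $\phi$. Then $\E\Gamma$ is smooth, even and strictly decreasing in $|t|$, with negative second derivative at $0$. Hence $\kappa=2$ and $\E\Gamma(t)\le-ct^2$.

\subsubsection{Counting small residuals}
Let $g=\mathbf 1_{[-1,1]}$. The increment $\Gamma(s)-\Gamma(t)$ is nonzero on two intervals of length $|s-t|$ near $\pm1$. So $H=1/2$, $\sigma^2=2\phi(1)$, $\tau=\phi(1)$, $\alpha=0$ and $\alpha'=1$. The critical scale is $\epsilon_N\asymp N^{-1/3}$, where the large deviations of the posterior have speed $N^{4/3}$. For a Rademacher signal with $\epsilon_N=1$, we have $r_N=(2/(\phi(1)N))^{1/3}$ and $U$ has Chernoff's distribution. The ratio $V/\E U^2$ lies in $[2^{-2/3},1)$.

\subsubsection{Sharp cusps}
Let $g(y)=-|y|^p$ with $0<p<1/2$. Here $\alpha=\alpha'=p$ and $\tau=\frac p2\E|Z|^p$. Rescaling the variable of integration gives
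\[
H=p+\tfrac12,\qquad\sigma^2=\phi(0)\int\big(|y+1|^p-|y|^p\big)^2dy .
\]
The critical scale is $N^{-1/(3-2p)}$.

\subsubsection{Mild cusps and the Laplace likelihood}
For $1/2<p\le1$ the derivative of $g(y)=-|y|^p$ is locally square integrable. Thus $H=1$ and $\sigma^2=p^2\E|Z|^{2p-2}$, with $\tau,\alpha,\alpha'$ as above. At $\epsilon_N=N^{-1/2}$ we obtain the model of \cite{GKKZ} with $(\beta,\beta_{SNR},\beta_S)=(\sigma,2\tau,-2\tau)$. For $p=1$ this gives $\beta_S=-2\phi(0)$, although $g''=0$ almost everywhere.

\subsubsection{Infinite Fisher information}
Let $Z$ have density $f\propto e^{-|y|^p}$ with $0<p<1/2$, and take the correct likelihood $g=\log f$. Then $H$ and $\sigma$ are as for sharp cusps, with $f(0)$ in place of $\phi(0)$. From $\E e^{\Gamma(t)}=1$ and $|\Gamma(t)|\le|t|^p$ we get $\E\Gamma(t)\sim-\frac12\E\Gamma(t)^2$. Hence $\kappa=2H$ and $\tau=\sigma^2/2$. Theorem~\ref{thm:ldp} describes the posterior at the scale $N^{-1/(2p+1)}\ll N^{-1/2}$.

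\subsection{Outline of the paper}
Section~\ref{sec:univ} proves universality and a maximal inequality. Section~\ref{sec:parisi} solves the Gaussian model and introduces $\cX^-$. Section~\ref{sec:ldp} deduces the two large deviation principles. Section~\ref{sec:oracle} proves Theorem~\ref{thm:oracle}.

\section{Universality}\label{sec:univ}

We write $a=x^0$ and make all estimates conditionally on $a$. Two regimes are treated together: $r=1$ when $b_N\to b$, and $r=r_N$ in the setting of Theorem~\ref{thm:oracle}. In both, $t=\epsilon_Nr\asymp N^{-1/(2\kappa-2H)}$. On the box $\cD_r=\{u:a+ru\in J^N\}$ we have
\begin{equation}\label{eq:local}
r^{-H}\cH_N(a+ru)=\sum_{i<j}\xi_{ij}(u),\qquad \xi_{ij}(u)=\frac{\Gamma_{ij}(tw_{ij}(u))}{\sigma\sqrt Nt^H},
\end{equation}
where $w_{ij}(u)=u_ia_j+u_ja_i+ru_iu_j$. Note that
\begin{equation}\label{eq:wlip}
|w_{ij}(u)-w_{ij}(u')|\le C\big(|u_i-u_i'|+|u_j-u_j'|\big).
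\end{equation}
Since $\sqrt Nt^H\asymp N^{(\kappa-2H)/(2\kappa-2H)}$, Hypothesis~\ref{hyp:inc} gives $|\xi_{ij}|\le N^{-c}$ for large $N$. The condition $\alpha>0$ is used here when $\kappa=2H$, which occurs only in the first regime.

\subsection{Replacing the disorder}

We use Lindeberg's method, as is usual for spin glasses \cite{CH,Cha}, but exchange a whole process at each step.

\begin{lem}[Replacement]\label{lem:lind}
Let $\nu$ be a finite nonzero measure on a compact metric space. Let $(\xi_e)$ and $(\gamma_e)$ be two families of at most $N^2$ independent centered processes on it. Assume that $|\xi_e|\le\delta\le1$, that $\gamma_e$ is continuous and Gaussian with $\E\|\gamma_e\|_\infty^3\le KN^{-3/2}$, and that the covariances of $\xi_e$ and $\gamma_e$ differ by at most $\delta/N$. Then $F(\xi)=\frac1N\log\int e^{\sum_e\xi_e}d\nu$ satisfies
\[
|\E F(\xi)-\E F(\gamma)|\le K(\delta+N^{-1/2}).
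\]
For $y\in(0,1)$, each of $F(\xi)$ and $F(\gamma)$ is within $y$ of its mean with probability at least $1-2e^{-cy^2N}$.
\end{lem}

\begin{proof}
The assumptions give $\E\xi_e(x)^2\le K/N$. Exchange the processes one at a time, and let $\langle\cdot\rangle$ be the Gibbs average with the term $e$ removed. It is independent of $\xi_e$ and $\gamma_e$. Expanding $s\mapsto\log\langle e^{sf}\rangle$ gives
\[
\log\langle e^f\rangle=\langle f\rangle+\tfrac12\big(\langle f^2\rangle-\langle f\rangle^2\big)+\mathrm{Rem}(f).
\]
The third derivative is a third cumulant, so $|\mathrm{Rem}(\xi_e)|\le K\delta\langle\xi_e^2\rangle$ and $|\mathrm{Rem}(\gamma_e)|\le K\|\gamma_e\|_\infty^3$. One exchange therefore changes $N\E F$ by at most $K(\delta/N+N^{-3/2})$. This proves the first claim.

Next, $|\log\langle e^{\xi_e}\rangle|\le\min(1,K\langle|\xi_e|\rangle)$. The Doob martingale of $NF(\xi)$ thus has increments bounded by $2$, with conditional variances at most $K/N$. Freedman's inequality gives concentration of $F(\xi)$. For $F(\gamma)$ use Gaussian concentration \cite[Theorem~1.2]{PBook}.
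\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
By Hypothesis~\ref{hyp:scal} and polarization, $\xi_{ij}$ has mean $-(b|\Delta_{ij}|^\kappa+o(1))/N$ and covariance $(\kk(\Delta_{ij}(x),\Delta_{ij}(x'))+o(1))/N$, uniformly. Apply Lemma~\ref{lem:lind} to
\[
\beta_N(\xi_{ij}-\E\xi_{ij})\qquad\text{and}\qquad\beta N^{-1/2}\big(B_{ij}(x_ix_j)-B_{ij}(a_ia_j)\big),
\]
with the limiting mean and $\Phi$ absorbed in $\nu$. By Borel--Cantelli, both $F_N(\Phi)$ and $F_N^+(\Phi)$ are almost surely $f_N(a)+o(1)$, where $f_N(a)=\E[F_N^+(\Phi)\mid a]$.

The centered term $\cX^+(a)$ does not contribute to $f_N$. Hence $f_N$ is symmetric in the coordinates of $a$, and it has a modulus of continuity for the norm $\|\cdot\|_1/N$ that does not depend on $N$. If $a'$ is an independent copy of $a$, the Wasserstein distance between their empirical measures tends to zero almost surely. So $f_N(a)-f_N(a')\to0$ almost surely and boundedly. Integrating over $a'$ gives $f_N(a)-\E f_N\to0$.
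\end{proof}

\subsection{A maximal inequality}

Let $1\le n\le N$, and let $\cD\subset\R^n$ be a product of intervals containing $0$. Call a centered process $\X$ on $\cD$ \emph{admissible} if $\X(0)=0$,
\[
\E\big(\X(u)-\X(u')\big)^2\le K\sum_i|u_i-u_i'|^{2H},
\]
and one of the following holds.
\begin{itemize}
\item[(a)] $\X$ is continuous and Gaussian.
\item[(b)] $\X=\sum_e(\xi_e-\E\xi_e)$ with independent processes $|\xi_e|\le N^{-c}$, $c\le1$. Moreover, for a constant $A\ge1$, we have $\cD\subset[-N^A,N^A]^n$ and $\sum_e\E O_e(u)\le1/N$ for all $u$, where
\[
O_e(u)=\sup_{\|u'-u\|_\infty\le N^{-A}}|\xi_e(u')-\xi_e(u)| .
\]
\end{itemize}
By \eqref{eq:wlip} and Hypothesis~\ref{hyp:inc}, the centered version of \eqref{eq:local} is admissible for $A$ large. So is its restriction to one coordinate, with $n=1$.

\begin{lem}[Chaining]\label{lem:chain}
Let $\X$ be admissible, $R\ge1$, $1/N\le\eta\le R$ and $y\ge1$. With probability at least $1-Ke^{-yn}$,
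\[
|\X(u)-\X(u')|\le Kyn\Big(\eta^H\sqrt{\log(2R/\eta)}+N^{-c/2}\Big)
\]
for all $u,u'\in\cD$ with $\|u\|,\|u'\|\le R\sqrt n$ and $\sum_i|u_i-u_i'|^{2H}\le n\eta^{2H}$.
\end{lem}

\begin{proof}
Let $[u]_k$ be obtained by rounding each coordinate towards zero to a multiple of $\eta_k=2^{-k}\eta$. It lies in $\cD$, determines $[u]_{k-1}$, and takes at most $e^{M_k}$ values, where $M_k=Kn\log(2R/\eta_k)$. The links $\X([u]_0)-\X([u']_0)$ for $k=0$, and $\X([u]_k)-\X([u]_{k-1})$ for $k\ge1$, have variance at most $Kn\eta_k^{2H}$. Put $\lambda_k=2M_k+yn+k$. By Bernstein's inequality and a union bound, with probability at least $1-Ke^{-yn}$ every link of every level $k$ is bounded by
\[
K\sqrt{n\eta_k^{2H}\lambda_k}+KN^{-c}\lambda_k .
\]
The first terms sum to at most $Kyn\eta^H\sqrt{\log(2R/\eta)}$. In case (a) the second terms are absent and the proof is complete.

In case (b) we may assume $R\le2N^A$. Stop at the first $k$ with $\eta_k\le N^{-A}$. There are at most $K\log N$ levels, so the second terms sum to at most $KynN^{-c}\log^2N$. The remainder $|\X(u)-\X([u]_k)|$ is at most $\sum_eO_e([u]_k)+1/N$. This sum has independent terms in $[0,2N^{-c}]$ and mean at most $1/N$. Bernstein's inequality and the same union bound show that it is at most $KN^{-c}\lambda_k$.
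\end{proof}

\section{The Parisi formula for the fractional spin glass}\label{sec:parisi}

For $x,y\in J^N$ define the complex overlaps
\[
R_\omega(x,y)=\frac1N\sum_i\chi_\omega(x_i)\overline{\chi_\omega(y_i)} .
\]
Each $\chi_\omega$ is multiplicative, so \eqref{eq:bochner} gives
\[
\E\,\cX^+(x)\cX^+(y)=\frac N2\int\Re\big(R_\omega^2\big)\,dm_H+O(1).
\]
The function $\Re(R^2)$ is not convex, but it agrees with $|R|^2$ on the real axis. This suggests a second centered Gaussian field $\cX^-$, defined by
\[
\E\,\cX^-(x)\cX^-(y)=\frac N2\int|R_\omega|^2dm_H=\frac1{2N}\sum_{i,j}\kk(x_iy_j,y_ix_j).
\]
This is a covariance, because $N^2|R_\omega|^2$ is the inner product of the arrays $\chi_\omega(x_i)\overline{\chi_\omega(x_j)}$ and $\chi_\omega(y_i)\overline{\chi_\omega(y_j)}$. Expanding $\kk$, we find
\begin{equation}\label{eq:minus}
\E\big(\cX^-(x)-\cX^-(y)\big)^2=\frac1N\sum_{i<j}|x_iy_j-y_ix_j|^{2H}+\frac1{2N}\Big(\sum_i\big(|x_i|^{2H}-|y_i|^{2H}\big)\Big)^2 .
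\end{equation}
The last term is at most $K\sum_i|x_i-y_i|^{2\min(1,2H)}$. We take a continuous version of $\cX^-$, which is even by \eqref{eq:minus}. The processes
\[
\X^{\pm,r}(u)=r^{-H}\big(\cX^\pm(a+ru)-\cX^\pm(a)\big)
\]
are admissible on $\cD_r$, uniformly in $r\in(0,1]$. Define $\cH_N^-$ and $F_N^-$ by using $\cX^-$ in \eqref{eq:gauss}.

\begin{prop}[Two fields with one free energy]\label{prop:parisi}
For both signs and all $\Phi\in C(\cM)$, $\lim_N\E F_N^\pm(\Phi)=\sup_\cM(\varphi_{\beta,b}+\Phi)$.
\end{prop}

We recall two facts. The first is Guerra's continuity estimate \cite{Gue}, in the form
\begin{equation}\label{eq:lip}
|\E X_0(\zeta,\cc,h)-\E X_0(\zeta,\cc',h)|\le\frac{\beta^2}2\sum_{k=0}^l(\zeta_{k+1}-\zeta_k)\|\cc_k-\cc_k'\|_\infty .
\end{equation}
To prove it, write $\E X_0$ as a free energy on a Ruelle cascade and interpolate between the two Gaussian fields. The one-replica terms cancel because of the correction $\frac{\beta^2}2\cc_l(x,x)$. The derivative is then $-\frac{\beta^2}2\E\langle(\cc_k-\cc_k')(x,x')\rangle$, where $k$ is the level at which the two replicas branch. This level has law $(\zeta_{k+1}-\zeta_k)_k$ throughout the interpolation \cite[Theorems~2.9 and~4.4]{PBook}.

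The second fact is the theorem of Chen and Issa, specialized to quadratic covariances and written with our signs. They use general bounded increasing paths. Step paths give the same infimum, by \eqref{eq:lip}.

\begin{theo}[{\cite[Theorem~1.2 and Proposition~2.1]{CI}}]\label{thm:CI}
Let $P_1$ be a finite measure whose support is compact and spans $\R^D$. Let $\xi$ be a quadratic form on $\R^{D\times D}$ that is convex on the cone $S^D_+$ of symmetric positive semidefinite matrices. Let $\cX$ be a centered Gaussian field on $\R^{D\times N}$ with covariance $N\xi(\mathbf s\mathbf s'^{\mathsf T}/N)$. For bounded measurable $\mathbf h:\R^D\times J\to\R^d$ and continuous $G:\R^d\to\R$,
\begin{multline*}
\lim_{N\to\infty}\frac1N\E\log\int e^{\beta\cX(\mathbf s)-\frac{\beta^2}2\E\cX(\mathbf s)^2+NG(\frac1N\sum_i\mathbf h(\mathbf s_i,x_i^0))}dP_1^{\otimes N}\\
=\sup_{m\in\R^d}\inf_{y\in\R^d}\big\{G(m)-y\cdot m+\cP_\xi(y\cdot\mathbf h)\big\}.
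\end{multline*}
For $d=1$ and $G(m)=m$ the limit is $\cP_\xi(\mathbf h)$. Here
\[
\cP_\xi(h)=\inf\Big\{\E X_0(\zeta,\cc,h)+\frac{\beta^2}2\sum_k(\zeta_{k+1}-\zeta_k)\xi(p_k)\Big\},
\]
where the infimum is over $\zeta$ and increasing sequences $(p_k)$ in $S_+^D$, $\cc_k(s,s')=s\cdot\nabla\xi(p_k)s'$, and $X_0$ is computed with $P_1$.
\end{theo}

\begin{proof}[Proof of Proposition~\ref{prop:parisi}]
\emph{Step 1: finitely many frequencies.} Choose measurable maps $\pi_n:\Omega\to\Omega$ with finite range that converge pointwise to the identity. Let $m_n$ be the image of $m_H$, and $\Omega_n$ its support. The functions
\[
\eta_n(\omega)=\sup_{x\in J}|\chi_{\pi_n(\omega)}(x)-\chi_\omega(x)|
\]
are uniformly bounded and tend to zero pointwise because $H>0$. Hence $\|\eta_n\|\to0$. Let $\cX_n^+$ and $\cX_n^-$ have covariances $\frac N2\int\Re(R_\omega^2)dm_n$ and $\frac N2\int|R_\omega|^2dm_n$. By Gaussian interpolation, replacing $\cX^\pm$ by $\cX_n^\pm$ changes $\E F_N^\pm$ by at most $K\|\eta_n\|+K/N$.

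Let $\cP_n$ be \eqref{eq:parisi} with $m_n$ in place of $m_H$. We claim that
\begin{equation}\label{eq:Pn}
\sup_h|\cP_n(h)-\cP(h)|\le K\|\eta_n\| .
\end{equation}
Put $\bar Q^2=\sum_k(\zeta_{k+1}-\zeta_k)\|Q_k\|^2$. By \eqref{eq:lip}, the functional in \eqref{eq:parisi} exceeds its value at $Q=0$ by at least $\beta^2\bar Q^2/4-K\bar Q$. So both infima can be restricted to $\bar Q\le K$, uniformly in $h$ and $n$. Given $Q$ on $\Omega$, its conditional expectation given $\pi_n$ is a function on $\Omega_n$. Given $Q$ on $\Omega_n$, the composition $Q\circ\pi_n$ is a function on $\Omega$. Both operations preserve order, do not increase $\|Q\|$, and change $\kk_Q$ by at most $K\|Q\|\|\eta_n\|$. Now \eqref{eq:lip} gives \eqref{eq:Pn}.

\emph{Step 2: convexity on symmetric matrices.} Let $P_1$ be the image of $\pP_X$ under
\[
x\mapsto s(x)=\big(x,(\chi_\omega(x))_{\omega\in\Omega_n}\big)\in\R\times\mathbb C^{\Omega_n}=\R^D .
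\]
For a $D\times D$ matrix $p$, let $p^\omega$ be the diagonal $2\times2$ block belonging to $\omega$. Then $\cX_n^\pm$ is the vector spin model with
\[
\xi^\pm(p)=\frac12\sum_{\omega\in\Omega_n}m_n(\omega)\Big[(\operatorname{tr}p^\omega)^2\mp(p^\omega_{12}-p^\omega_{21})^2\Big].
\]
Both forms define covariances on all of $\R^{D\times N}$, being real inner products of the arrays $s_{\omega i}s_{\omega j}$ and $s_{\omega i}\overline{s_{\omega j}}$ respectively. If $p$ is symmetric and $Q(\omega)=\operatorname{tr}p^\omega$, then
\[
\xi^\pm(p)=\tfrac12\|Q\|^2,\qquad s(x)\cdot\nabla\xi^\pm(p)\,s(y)=\kk_Q(x,y),
\]
with the right-hand sides computed from $m_n$. In particular $\xi^\pm$ is convex on $S_+^D$, and Theorem~\ref{thm:CI} applies in the span of $\supp P_1$.

If that span is $\R^D$, every increasing sequence $Q$ comes from diagonal matrices, so $\cP_{\xi^\pm}=\cP_n$. A smaller span can only restrict $Q$, which gives $\cP_{\xi^\pm}\ge\cP_n$. For the converse, add to $P_1$ a multiple $\varepsilon$ of a compactly supported measure on $J\times\mathbb C^{\Omega_n}$ with full span. This increases the free energy. So $\cP_{\xi^\pm}(h)$ is at most the functional of the enlarged measure at any fixed $(\zeta,Q)$. Letting $\varepsilon\downarrow0$ shows that $\cP_{\xi^\pm}=\cP_n$ in all cases.

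\emph{Step 3: duality.} As a limit of free energies, $\cP_n$ is convex and nondecreasing, and $\cP_n(h+y)=\cP_n(h)+y$ for constants $y$. By the Fenchel--Moreau and Riesz theorems,
\[
\cP_n(h)=\sup_{\mu\in\cM}\Big\{\int h\,d\mu-\cP_n^*(\mu)\Big\}.
\]
For continuous $\mathbf h$, the function $I(m)=\inf\{\cP_n^*(\mu):\int\mathbf h\,d\mu=m\}$ is convex and lower semicontinuous, with Legendre transform $y\mapsto\cP_n(y\cdot\mathbf h)$. The limit in Theorem~\ref{thm:CI} is therefore
\[
\sup_m\{G(m)-I(m)\}=\sup_\cM(\Phi-\cP_n^*),\qquad\Phi(\mu)=G\Big(\int\mathbf h\,d\mu\Big).
\]
By Stone--Weierstrass, this formula extends to every $\Phi\in C(\cM)$.

Finally, $\E\cX_n^\pm(x)^2=\frac N2(\int|x|^{2H}dL_N)^2$. Up to $O(1)$, the last term of \eqref{eq:gauss} is also $N$ times a continuous function of $L_N$. Absorb both in $\Phi$, and let $n\to\infty$ using \eqref{eq:Pn}.
\end{proof}

\section{Proof of Theorems~\ref{thm:ldp} and~\ref{thm:zero}}\label{sec:ldp}

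Propositions~\ref{prop:univ} and~\ref{prop:parisi} give the almost sure limit of $F_N(\Phi)$ for $\Phi$ in a countable dense set, hence for all $\Phi$. The function $\varphi_{\beta,b}$ is upper semicontinuous on the compact space $\cM$. Theorem~\ref{thm:ldp} follows from \cite[Theorem~4.4.13]{DZ}. The concentration argument in the proof of Proposition~\ref{prop:univ} shows that $F_N^\pm(\Phi)$ have the same almost sure limit.

We prove Theorem~\ref{thm:zero} for each $\cH\in\{\cH_N,\cH_N^+,\cH_N^-\}$. Let $f=\cH/N+\Phi(L_N)$, and let $M_N$ be its maximum over $(\supp\pP_X)^N$. Apply Lemma~\ref{lem:chain} with $r=1$ and $n=N$, and recall that the mean of $\cH/N$ is uniformly close to a continuous function of $L_N$. Almost surely,
\[
\limsup_N\sup_{\|x-x'\|_\infty\le\eta}|f(x)-f(x')|\le\varpi(\eta),
\]
where $\varpi$ is deterministic and $\varpi(0+)=0$. By compactness,
\[
p(\eta)=\inf_{x\in\supp\pP_X}\pP_X([x-\eta,x+\eta])>0 .
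\]
Integrating over a cube around a maximizer gives, for all $\beta>0$,
\[
M_N-\varpi(\eta)-o(1)+\frac{\log p(\eta)}\beta\le\frac1{N\beta}\log\int e^{N\beta f}d\pP_X^{\otimes N}\le M_N,
\]
where $o(1)$ does not depend on $\beta$. For fixed $\beta$ the middle term converges to $\sup(\beta^{-1}\varphi_{\beta,b}+\Phi)$. Let $N\to\infty$, then $\beta\to\infty$, then $\eta\to0$. This shows that $\Lambda_b(\Phi)$ exists and equals $\lim M_N$. With $\beta=\beta_N\to\infty$, the middle term has the same limit. Bryc's lemma \cite[Theorem~4.4.2]{DZ} gives the large deviation principle. \qed

\section{Proof of Theorem~\ref{thm:oracle} -- Comparison with the oracle}\label{sec:oracle}

We call $\E(\X(u)-\X(u'))^2$ the variogram of a centered process $\X$. We use the Sudakov--Fernique inequality in the following form. If $\X,\X'$ are centered Gaussian processes on a finite set $T$, and the variogram of $\X$ exceeds that of $\X'$ by at most $\delta$, then for any function $f$,
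\begin{equation}\label{eq:SF}
\E\max_T(\X+f)\le\E\max_T(\X'+f)+\sqrt{\delta\log|T|}.
\end{equation}
This follows from the usual form by adding i.i.d.\ $\mathcal N(0,\delta/2)$ variables to $\X'$.

\subsection{Localization}

We now also allow $r=0$, with $\cD_0=\R^N$ and
\[
\X^{\pm,0}(u)=\frac1{\sqrt N}\sum_{i<j}B_{ij}(u_ia_j\pm u_ja_i).
\]
These processes are admissible. The Hamiltonians $\cH_N$ and $\cH_N^\pm$ are even, so we may maximize over
\[
\cD_r'=\{u\in\cD_r:\langle a+ru,a\rangle\ge0\}.
\]
With $\bar x=2a+ru$ we have $w_{ij}=(u_i\bar x_j+u_j\bar x_i)/2$, and hence
\begin{equation}\label{eq:q}
q_r(u):=\frac1N\sum_{i<j}w_{ij}^2=\frac{\|u\|^2\|\bar x\|^2+\langle u,\bar x\rangle^2}{4N}-\frac1{2N}\sum_iu_i^2\bar x_i^2 .
\end{equation}
On $\cD_r'$ we have $\|\bar x\|\ge\|a\|$ and $|\bar x_i|\le2C$. Therefore $q_r(u)\ge c\|u\|^2$ there, for large $N$. Let $T_L=L^{-2}\mathbb Z\cap[-L,L]$. Since $\supp\pP_0\subset(-C,C)$, we have $T_L^N\subset\cD_r'$ whenever $r\le r_0(L)$.

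\begin{lem}[Reduction to a finite alphabet]\label{lem:loc}
Let $\X$ be admissible on $\cD_r$ and $|h|\le1$. Let $D_N(w)\ge cw^2$ converge locally uniformly to $\lambda w^2$, with $D_N(0)=0$. Put
\[
\mathcal O(u)=\X(u)-\frac1N\sum_{i<j}D_N(w_{ij}(u))+h\langle u,a\rangle .
\]
There are $R_0$ and $\varepsilon_L\to0$ such that, uniformly in $r\le r_0(L)$, the following holds with probability tending to one as $N\to\infty$. Every maximizer of $\mathcal O$ on $\cD_r'$ has norm at most $R_0\sqrt N$, and
\[
\max_{\cD_r'}\mathcal O\le\max_{T_L^N}\mathcal O+\varepsilon_LN .
\]
\end{lem}

\begin{proof}
For each $j\ge1$ apply Lemma~\ref{lem:chain} with $u'=0$, $\eta=R=2^j$ and $y=j$. On the shell $2^{j-1}<\|u\|/\sqrt N\le2^j$ this gives
\[
\mathcal O(u)\le N\big(Kj2^{jH}+C2^j-c4^j\big).
\]
The right side is negative for large $j$, whereas $\mathcal O(0)=0$. This proves the first claim.

Now let $\|u\|\le R_0\sqrt N$. Define $u'\in T_L^N$ by replacing the coordinates with $|u_i|>L$ by zero and rounding the others towards zero. At most $R_0^2N/L^2$ coordinates are replaced, and
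\[
\sum_i|u_i-u_i'|^{2H}\le N\big(L^{-4H}+R_0^2L^{2H-2}\big),\qquad\|u-u'\|_1\le N\big(L^{-2}+R_0^2/L\big).
\]
Since $H<1$, Lemma~\ref{lem:chain} shows that the first and third terms of $\mathcal O$ change by $o_L(1)N$.

For a pair with no replaced coordinate, $|w_{ij}|\le2CL$ and \eqref{eq:wlip} show that $D_N(w_{ij})$ changes by at most $K/L+o(1)$. If $u_i$ is replaced, then $D_N(w_{ij}(u))\ge0$ and $D_N(w_{ij}(u'))\le Ku_j^2+o(1)$. So the second term of $\mathcal O$ decreases by at most $KN(L^{-1}+R_0^4L^{-2})+o(N)$.
\end{proof}

For $\lambda$ near $1$ and $|h|\le1$, define
\begin{align*}
M_N(\lambda,h)&=\frac1N\max_{\cD'_{r_N}}\big\{r_N^{-H}\cH_N(a+r_Nu)-(\lambda-1)q_{r_N}(u)+h\langle u,a\rangle\big\},\\
M_N^{\pm,r}(\lambda,h)&=\frac1N\max_{\cD_r'}\big\{\X^{\pm,r}(u)-\lambda q_r(u)+h\langle u,a\rangle\big\}.
\end{align*}

\begin{lem}[The local spin glass]\label{lem:locglass}
The limit $\cE$ exists. In probability,
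\[
M_N(\lambda,h)-M_N^{+,0}(\lambda,h)\to0\qquad\text{and}\qquad M_N^{\pm,0}(1,0)\to\cE .
\]
Moreover, $\cE^\pm_{N,L}=\frac1N\E[\max_{T_L^N}(\X^{\pm,0}-q_0)\mid a]$ tends to $\cE$ in probability as $N\to\infty$ and then $L\to\infty$.
\end{lem}

\begin{proof}
The choice of $r_N$ gives $\sigma\sqrt Nt^H=N\tau t^2$. So Lemma~\ref{lem:loc} applies to $M_N$ with
\[
D_N(w)=-\frac{\E\Gamma(tw)}{\tau t^2}+(\lambda-1)w^2 .
\]
It applies to $M_N^{\pm,r}$ with $D_N(w)=\lambda w^2$. We may therefore restrict all maxima to $T_L^N$ at a cost $\varepsilon_L$.

On $T_L^N$, a normalized maximum is within $\beta^{-1}\log|T_L|$ of the normalized free energy at inverse temperature $\beta$. The covariance of $\xi_{ij}$ agrees there with that of $N^{-1/2}B_{ij}(u_ia_j+u_ja_i)$ up to $o(1/N)$, and the means of the two objectives agree up to $o(N)$. Lemma~\ref{lem:lind} gives the first convergence, on letting $\beta\to\infty$ and $L\to\infty$.

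By \eqref{eq:minus} and $H<1$, the variograms of $\X^{\pm,r}$ and $\X^{\pm,0}$ on $T_L^N$ differ by $o_r(1)N$ as $r\to0$. The same is true of $q_r$ and $q_0$. By \eqref{eq:SF} and Gaussian concentration, $M_N^{\pm,r}(1,0)-M_N^{\pm,0}(1,0)\to0$ in probability as $N\to\infty$ and then $r\to0$.

For fixed $r>0$ and $b=r^{H-2}$, we have $\X^{\pm,r}(u)-q_r(u)=r^{-H}\cH_N^\pm(a+ru)$. By Section~\ref{sec:ldp},
\[
M_N^{\pm,r}(1,0)\to b^{H/(2-H)}\Lambda_b(0)\qquad\text{for both signs.}
\]
These constants are thus Cauchy as $r\to0$, and their limit $\cE$ is the limit of both $M_N^{\pm,0}(1,0)$. The last claim follows from Lemma~\ref{lem:loc} and Gaussian concentration.
\end{proof}

\subsection{The two errors}

\begin{proof}[Proof of part (2)]
By self-similarity, $M_N^{+,0}(\lambda,0)$ has the law of $\lambda^{-H/(2-H)}M_N^{+,0}(1,0)$. Next, complete the square:
\[
-q_0(u)+h\langle u,a\rangle=-q_0(u-hu_0)+h^2q_0(u_0).
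\]
Here $\|u_0\|^2+q_0(u_0)\le KN$, because $q_0\ge c\|\cdot\|^2$. The process $\X^{+,0}$ has stationary increments, and $\X^{+,0}(hu_0)$ has variance at most $KN$. Lemma~\ref{lem:locglass} now gives
\[
M_N(\lambda,0)=\lambda^{-H/(2-H)}\cE+o_{\pP}(1),\qquad M_N(1,h)\le\cE+Kh^2+o_{\pP}(1).
\]

Choose the sign of $\hat x$ so that $\hat u=(\hat x-a)/r_N\in\cD'_{r_N}$. Evaluating the perturbed objective at $\hat u$ gives
\[
M_N(\lambda,h)\ge M_N(1,0)-(\lambda-1)\frac{q_{r_N}(\hat u)}N+h\frac{\langle\hat u,a\rangle}N .
\]
Take $\lambda=1$ and small $h$ of both signs. Then take $h=0$ and $\lambda$ on both sides of $1$. We obtain, in probability,
\[
\frac{\langle\hat u,a\rangle}N\to0,\qquad\frac{q_{r_N}(\hat u)}N\to\frac{H\cE}{2-H}.
\]
Since $\|\hat u\|\le R_0\sqrt N$ and $r_N\to0$, \eqref{eq:q} shows that $q_{r_N}(\hat u)=\rho_2\|\hat u\|^2+o_\pP(N)$. This proves the claim.
\end{proof}

\begin{proof}[Proof of part (1)]
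The rescaled oracle error maximizes $\sum_{j\ge2}\xi_{1j}(u,0,\dots,0)$. By Hypothesis~\ref{hyp:scal} and Lindeberg's central limit theorem, the finite-dimensional laws of this process converge to those of $\sqrt{\rho_{2H}}B(u)-\rho_2u^2$. Lemma~\ref{lem:chain} with $n=1$ gives asymptotic equicontinuity on compact sets. The shell argument of Lemma~\ref{lem:loc}, with $n=1$ and $y=jy_0$ for large $y_0$, shows that the maximizers are tight. The limit has a unique maximizer, by \eqref{eq:near} below with $s=0$. The argmax theorem \cite[Theorem~3.2.2]{VW} completes the proof.
\end{proof}

Let $\cE_{\rm or}=\E\max_u\{\sqrt{\rho_{2H}}B(u)-\rho_2u^2\}$. The same scaling gives $\lambda^{-H/(2-H)}\cE_{\rm or}\ge\cE_{\rm or}-(\lambda-1)\rho_2\E U^2$ for all $\lambda>0$. Hence
\[
\rho_2\,\E U^2=\frac H{2-H}\,\cE_{\rm or}.
\]
For $H=1/2$ this identity is known; see \cite{Jan}. Part (3) is therefore equivalent to
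\begin{equation}\label{eq:goal}
\theta^{1/(2-H)}\cE_{\rm or}\le\cE<\cE_{\rm or}.
\end{equation}
On $T_L^N$ we have $q_0(u)=\rho_2\|u\|^2+\langle u,a\rangle^2/N+o(N)$. With $v=u-u'$, the variogram of $\X^{\pm,0}$ on this set is
\begin{equation}\label{eq:vario}
\rho_{2H}\sum_i|v_i|^{2H}-\frac1N\sum_{i,j}\kk(v_ia_j,\mp v_ja_i)+o(N).
\end{equation}
The first term is the variogram of $N$ independent oracle problems. We use $\X^{+,0}$ for the lower bound and $\X^{-,0}$ for the upper bound.

\subsection{The lower bound}

Let $\Sigma_\pm$ be the sum of $|v_ia_i|^H$ over the indices with $\pm v_ia_i>0$. We always have $\kk(y,z)\le|yz|^H$. For $yz<0$, we have $\kk(y,z)\le0$ if $H\ge1/2$, and $\kk(y,z)\le\frac12|yz|^H$ for every $H$. Consequently $\sum_{i,j}\kk(v_ia_j,-v_ja_i)$ is at most $2\Sigma_+\Sigma_-$ if $H\ge1/2$, and at most $2\Sigma_+\Sigma_-+\frac12(\Sigma_+^2+\Sigma_-^2)$ otherwise. In both cases it is at most
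\[
(1-\theta)(\Sigma_++\Sigma_-)^2\le(1-\theta)\sum_i|a_i|^{2H}\sum_i|v_i|^{2H}.
\]
By \eqref{eq:SF}, we may bound $\cE^+_{N,L}$ from below by replacing $\X^{+,0}$ with $\sqrt{\theta\rho_{2H}}\sum_iB_i(u_i)$, where the $B_i$ are independent copies of $B$. Evaluate at the point whose $i$th coordinate maximizes $\sqrt{\theta\rho_{2H}}B_i(u)-\rho_2u^2$ over $T_L$. These coordinates are i.i.d.\ and symmetric, so $\E\langle u,a\rangle^2=O(N)$. Letting $N$ and then $L$ tend to infinity gives
\[
\cE\ge\E\max_u\big\{\sqrt{\theta\rho_{2H}}B(u)-\rho_2u^2\big\}=\theta^{1/(2-H)}\cE_{\rm or}.
\]

\subsection{The strict upper bound}

We first bound the deficit in \eqref{eq:vario} from below. Recall the representation
\[
B(u)=\int_0^\infty(1-\cos yu)\,dW_1(y)+\int_0^\infty\sin(yu)\,dW_2(y),
\]
where $W_1,W_2$ are independent white noises with intensity $\nn(dy)=c_Hy^{-1-2H}dy$. Choose $z>0$ such that $p=\pP_0(z\le|x|\le3z/2)>0$. Put
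\[
\cS=\{i:z\le|a_i|\le3z/2\},\qquad I=\Big[\frac1z,\frac4{3z}\Big],\qquad\psi(u)=\frac1{\sqrt{\nn(I)}}\int_I\sin(yu)\,d\nn .
\]
The function $\psi$ is bounded, Lipschitz and not constant. We have $B=B^\perp+G\psi$, where $G=W_2(I)/\sqrt{\nn(I)}$ is a standard Gaussian independent of $B^\perp$.

By the scaling of $\kk$,
\begin{align*}
\sum_{i,j}\kk(v_ia_j,v_ja_i)&=\int\Big|\sum_{i:a_i\ne0}|a_i|^{2H}\big(1-e^{\mathrm iyv_i/a_i}\big)\Big|^2d\nn\\
&\ge c\Big(\sum_{i\in\cS}\int_{1/|a_i|}^{2/|a_i|}(1-\cos yv_i)\,d\nn\Big)^2 .
\end{align*}
For the inequality we kept the real part, applied Cauchy--Schwarz on $[1,2]$, and rescaled $y$. Each interval in the last sum contains $I$. Also $(\psi(u_i)-\psi(u_i'))^2\le2\int_I(1-\cos yv_i)\,d\nn$. So, for some $c_0>0$ that does not depend on $L$, the variogram of $\X^{-,0}/\sqrt{\rho_{2H}}$ is at most
\begin{equation}\label{eq:deficit}
\sum_i|v_i|^{2H}-\frac{c_0}N\Psi^2+o(N),\qquad\Psi=\sum_{i\in\cS}\big(\psi(u_i)-\psi(u_i')\big)^2 .
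\end{equation}

We will spend this deficit on weakening the component $G\psi$ of each oracle problem. For $s\in[0,1/2]$ and $\lambda_0=\rho_2/\sqrt{\rho_{2H}}$, set
\[
B^s=B^\perp+\sqrt{1-s}\,G\psi,\qquad A^s(u)=B^s(u)-\lambda_0u^2,\qquad e(s)=\E\max A^s .
\]
Thus $\cE_{\rm or}=\sqrt{\rho_{2H}}\,e(0)$. The function $y\mapsto\E\max_u\{B^\perp(u)+yG\psi(u)-\lambda_0u^2\}$ is convex. It is strictly larger at $1$ than at $0$ by Jensen's inequality, since the maximum is a convex function of $G$ with different asymptotic slopes $\inf\psi$ and $\sup\psi$. Therefore
\begin{equation}\label{eq:gain}
e(s)\le e(0)-c_1s\qquad\text{for some }c_1>0 .
\end{equation}
The next lemma controls the cost of obtaining this gain.

\begin{lem}[Entropy of near maximizers]\label{lem:entropy}
Let $\vartheta=(1-H)/16$, $\ell=s^{1/2+\vartheta}$ and $\zeta=s^{-1+\vartheta}$. There is a partition $\Pi$ of $\R$ into intervals of length $\ell$ such that, as $s\to0$,
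\[
\frac1\zeta\,\E\log\sum_{\mathsf I\in\Pi}\exp\Big(\zeta\sup_{\mathsf I}A^s\Big)\le e(s)+o(s).
\]
\end{lem}

\begin{proof}
For $H<H'<1$, the variable $\mathsf N=\sup_u|B(u)|/(1+|u|)^{H'}$ has Gaussian tails by Fernique's theorem. Since $2/(2-H')<2$, the variable
\[
M=\sup_u\{B^s(u)-\lambda_0u^2/2\}\le K\big(1+|G|+\mathsf N^{2/(2-H')}\big)
\]
satisfies $\E e^M\le K$, uniformly in $s$. The same bound shows that the convex function $y\mapsto\E\max_u\{yB^s(u)-\lambda_0u^2\}$ is uniformly Lipschitz on $[1,2]$.

Let $u^*$ be the smallest maximizer of $A^s$. We claim that, for $0<\gamma\le\delta^H$,
\begin{equation}\label{eq:near}
\pP\big(\exists u:\ |u-u^*|\ge\delta,\ A^s(u)\ge\max A^s-\gamma\big)\le K\gamma\delta^{-2H}.
\end{equation}
Let $\tilde B$ be an independent copy of $B^s$, and put $y=\gamma\delta^{-H}\le1$. Adding $y\tilde B$ to $A^s$ multiplies $B^s$ by $\sqrt{1+y^2}$ in law. It therefore raises the expected maximum by at most $Ky^2$. Conditionally on $A^s$, the expected increase is nonnegative. On the event in \eqref{eq:near} it is at least
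\[
\E\Big(y\big(\tilde B(u)-\tilde B(u^*)\big)-\gamma\Big)_+\ge c\gamma,
\]
because the variogram of $B^s$ is at least half that of $B$. The event thus has probability at most $Ky^2/\gamma$, which proves \eqref{eq:near}.

Take $\gamma=s^{1-2\vartheta}$ and $\delta=\ell s^{4\vartheta}$. Then $\gamma\delta^{-2H}\le s^{4\vartheta}$. By averaging over translations, we can choose $\Pi$ so that $u^*$ is within $\delta$ of an endpoint with probability at most $2s^{4\vartheta}$. So, outside an event $\mathcal B$ of probability at most $Ks^{4\vartheta}$, all intervals but one satisfy $\sup_{\mathsf I}A^s\le\max A^s-\gamma$.

Put $\Theta_\zeta=\sum_{\mathsf I}\exp(\zeta(\sup_{\mathsf I}A^s-\max A^s))$. Since $\max A^s\ge0$, we have $1\le\Theta_\zeta\le\Theta_1\le Ke^M/\ell$. Outside $\mathcal B$ we also have $\Theta_\zeta\le1+e^{-(\zeta-1)\gamma}\Theta_1$, and $\zeta\gamma=s^{-\vartheta}$. Using Cauchy--Schwarz on $\mathcal B$,
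\[
\E\log\Theta_\zeta\le Ks^{2\vartheta}\log(1/s)+K\ell^{-1}e^{-s^{-\vartheta}}=o(s^\vartheta).
\]
Dividing by $\zeta$ proves the lemma.
\end{proof}

We now compare $\X^{-,0}$ with a trial process that has one level of replica symmetry breaking, in the spirit of Guerra's bound \cite{Gue}. Let $\underline u_i$ be the left endpoint of the interval of $\Pi$ containing $u_i$, and write $\underline u=(\underline u_i)_{i\in\cS}$. Define
\[
\Xi(u)=\sum_{i\notin\cS}B_i(u_i)+\sum_{i\in\cS}B_i^s(u_i)+\sqrt s\,\|\psi'\|_\infty\sum_{i\in\cS}G_i'\,(u_i-\underline u_i)+s\sqrt{\frac N{8c_0}}\,G''_{\underline u}.
\]
Here the $B_i$ and $B_i^s$ are copies of $B$ and $B^s$, the $G_i'$ and $G''_{\underline u}$ are standard Gaussians, and all are independent.

The first two sums have variogram $\sum_i|v_i|^{2H}-s\Psi$. If $\underline u=\underline u'$, the third term adds at least $s\Psi$. If $\underline u\ne\underline u'$, the last term adds
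\[
\frac{s^2N}{4c_0}\ge s\Psi-\frac{c_0}N\Psi^2 .
\]
In both cases the variogram of $\Xi$ dominates \eqref{eq:deficit} up to $o(N)$. Since $q_0(u)\ge\rho_2\|u\|^2-o(N)$, inequality \eqref{eq:SF} gives
\[
\frac{\cE^-_{N,L}}{\sqrt{\rho_{2H}}}\le\frac1N\E\max_{u\in T_L^N}\big\{\Xi(u)-\lambda_0\|u\|^2\big\}+o(1).
\]

The third term of $\Xi$ contributes at most $K\sqrt s\,\ell$ to the right side. For the second and fourth terms, first maximize within each interval. Then bound the maximum over $\underline u$ by $\zeta^{-1}\log\sum_{\underline u}e^{\zeta(\cdot)}$, and move the expectation over $G''$ inside the logarithm. The remaining sum factorizes over $i\in\cS$. By Lemma~\ref{lem:entropy}, the right side is at most
\[
\Big(1-\frac{|\cS|}N\Big)e(0)+\frac{|\cS|}N\big(e(s)+o(s)\big)+K\sqrt s\,\ell+\frac{\zeta s^2}{16c_0}+o(1).
\]
We have $|\cS|/N\to p$ and $\sqrt s\,\ell=\zeta s^2=s^{1+\vartheta}$. Only the final $o(1)$ depends on $L$. Let $N\to\infty$ and then $L\to\infty$. Lemma~\ref{lem:locglass} and \eqref{eq:gain} give
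\[
\cE\le\cE_{\rm or}-\sqrt{\rho_{2H}}\,pc_1s+o(s).
\]
Taking $s$ small proves \eqref{eq:goal}, and with it Theorem~\ref{thm:oracle}. \qed

\end{document}
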